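# The Price of Sparsity: Sharp Asymptotic Trade-offs for the Oblivious Newton Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton Sketch replaces an $n\times d$ square root of the Hessian by a random sketch with $m$ rows. A dense Gaussian sketch reduces the squared error by a factor of about $d/m$ per step. We determine how much of this rate is lost when the sketch must be sparse and oblivious, that is, drawn without looking at the data. Fix an integer $k\ge3$, and let $d$, $m/d$ and $n/(md)$ tend to infinity. Among all oblivious sketches with at most $k$ non-zeros per column on average, the best worst-case rate of the unregularized method is
$$\Big(\frac{k^2(k^2+1)}{(k^2-1)^2}+o(1)\Big)\frac dm ,$$
where expectations exclude an event of probability $o(d/m)$. The SparseStack sign matrix attains this rate. For SparseStack with $m\ge2d$ and $m\to\infty$, we also characterize the expected one-step error on every input, with no coherence assumption. It is governed by an i.i.d. reweighting of the data, whose law solves a fixed-point equation. At a fixed ratio $\rho=d/m\le1/2$, its limiting worst-case rate is $\rho+3\rho(1-\rho)^2/k^2+O(k^{-9/4})$.

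## 1 Introduction

Suppose that we want the minimizer $x^*$ of a smooth convex function $f:\mathbb R^d\to\mathbb R$ whose Hessian factors as $\nabla^2f(x)=A_f(x)^\top A_f(x)$, with $A_f(x)$ of size $n\times d$ and $n\gg d$. Multiplying out this factorization dominates the cost of Newton's method. The Newton Sketch [PW17] draws a fresh random $m\times n$ matrix $S_t$ at each step and sets
$$x_{t+1}=x_t-\mu\big(A_f(x_t)^\top S_t^\top S_tA_f(x_t)\big)^{-1}\nabla f(x_t).\tag{1}$$

With Gaussian $S_t$, the local rate is about $d/m$ on every problem. Dereziński, Lacotte, Pilanci and Mahoney [DLPM21] obtained the same rate with sparse matrices whose non-zeros are placed according to the leverage scores of the data.

The fastest method in their experiments, LESS-uniform, ignores the data and places random signs uniformly. On coherent inputs their analysis covers it only when it is essentially dense. Yet the sparse version converged only slightly more slowly than the Gaussian sketch, and they left this unexplained. Their observation raises a question about all sparse sketches:

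> What is the best rate that an oblivious sketch with $k$ non-zeros per column can guarantee, and which sketch achieves it?

We answer this asymptotically for each fixed $k\ge3$. The loss relative to the Gaussian sketch is the factor
$$c_k=\frac{k^2(k^2+1)}{(k^2-1)^2}=\sum_{p\ge1}\frac{2p-1}{k^{2p-2}},\qquad c_3\approx1.41,\quad c_4\approx1.21,\quad c_8\approx1.05 .$$

**Contributions.**

1. A lower bound on the rate of every sparse oblivious sketch, allowing arbitrary values and arbitrary dependence between entries.
2. An upper bound for SparseStack that matches it, including the constant, as $d$ and $m/d$ grow.
3. A limit law for SparseStack on arbitrary inputs with $m\ge2d$. It replaces the Marchenko–Pastur law at constant sparsity and determines all inverse moments.
4. The leading correction to the Gaussian rate for large $k$, as an explicit function of the input.

### 1.1 Main results

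Let $A\in\mathbb R^{n\times d}$ have rank $d$, and put $U=A(A^\top A)^{-1/2}$, $M=U^\top S^\top SU$ and $\rho=d/m$. A sparse sketch can be singular, so, following [DLPM21], we condition on a likely event $\mathcal E$ on which $M$ is invertible. Define the *rate matrix*
$$\Gamma(A)=\mathbb E_{\mathcal E}\big[(I-\mu M^{-1})^2\big].$$
For least squares with data matrix $A$, the number $\|\Gamma(A)\|$ is the expected factor by which one step reduces $f(x)-f(x^*)$ from the worst starting point. Section 4 treats several steps and general $f$.

SparseStack (Definition 1) has exactly $k$ non-zeros per column. For it we always assume
$$k\ge3,\qquad k\mid m,\qquad m\ge2d,\qquad \mu=(1-\rho)^2.\tag{2}$$
This is the step size of [DLPM21], in the normalization $\mathbb E\,S^\top S=I$. The event $\mathcal E$ is specified in Lemma 6. For large $m$ it fails with probability at most $\delta_m=d^2(\log m)^C/m^3=o(d/m)$.

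**Theorem 1.** *Fix an integer $k\ge3$.*

*(a) Assume (2) and $m\ge m_0(k)$. For every $n$ and $A$, SparseStack satisfies*
$$\|\Gamma(A)\|\le c_k\,\frac{d+1}m\,\big(1+C\sqrt\rho+Cm^{-1/3}\big).$$

*(b) Let $d\to\infty$, $m/d\to\infty$, $n/(md)\to\infty$ and $\delta=o(d/m)$. Take any step size $\mu>0$ and any random $m\times n$ matrix $S$ with $\mathbb E\,\mathrm{nnz}(S)\le kn$. There is a matrix $A$ such that, for every choice of $\mathcal E$ with probability at least $1-\delta$,*
$$\|\Gamma(A)\|\ge\tfrac1d\operatorname{tr}\Gamma(A)\ge(c_k-o(1))\,\frac dm .$$

**Remark 2.** Part (b) covers LESS-uniform with at most $kn/m$ non-zeros per row. It does not cover sketches that use the leverage scores. Some lower bound on $n$ is necessary, since for $n\le m$ the identity matrix is a perfect sketch.

In practice $m/d$ is a small constant. To describe that regime, let $u_i^\top$ be the rows of $U$, let $l_i=\|u_i\|^2$ be the leverage scores, and set
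$$L=\sum_il_i\,u_iu_i^\top,\qquad\kappa=\frac1d\operatorname{tr}L=\frac1d\sum_il_i^2 .$$

**Theorem 3.** *Assume (2) and $m\ge m_0(k)$. For every $n$ and $A$, SparseStack satisfies*
$$\Big\|\Gamma(A)-\rho I-\frac{\rho(1-\rho)\kappa}{k^2}\big((3-4\rho)L+\rho\kappa I\big)\Big\|\le Ck^{-9/4}.$$
*In particular, $\sup_A\|\Gamma(A)\|=\rho+3\rho(1-\rho)^2/k^2+O(k^{-9/4})$.*

**Remark 4.** The input enters the correction only through $\kappa\le1$ and $L\preceq I$, with equality for coordinate subspaces. The coherence $\frac nd\max_il_i$, which can be as large as $n/d$, does not appear. Theorem 3 is informative for fixed $\rho$ and large $k$. Theorem 5 gives the limit for each $k\ge3$.

### 1.2 Related work

Gaussian rates for least squares were computed in [LP19]. Matching rates are known for leverage score sparsified sketches [DLPM21], building on [DLDM21], and for debiased row sampling [NLLM25]. These analyses of fast sketches rely on the subspace embedding property.

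SparseStack is the block construction of Kane and Nelson [KN14]. Camaño et al. [CEMT25] report near-Gaussian accuracy with $k=4$. At $m=O(d)$, it is a subspace embedding for some $k=O(\log d)$ [Hei26], and its smallest singular value is bounded below for some $k=O(\sqrt{\log d})$ [BBG+26]. Both properties fail for constant $k$ [HRT26], so the earlier Newton analyses do not apply. We need a small-eigenvalue estimate as a tool and prove it here, but our claims of novelty concern Theorems 1, 3 and 5.

Several ingredients come from earlier work. Representing the sketch by operators on a tensor product, and the additive bound (5), follow Heidary [Hei26]. The exponential weights are those of Combes and Thomas [CT73]. Lemma 9 uses the expander argument of [BGI+08]. Fixed-point equations for resolvents on trees appear in [BL10], random diagonal self-energies in [ACD+21], and bounds on graph sums in [MS12]. The lower bound uses random coordinate subspaces, as in [NN14], and the tensor-power argument of Welch [Wel74].

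## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_H^2=v^\top Hv$, and $\mathbb E_{\mathcal E}$ for expectation conditioned on $\mathcal E$. The letter $C$ denotes absolute constants that may change between occurrences, and $C_p$ depends only on $p$. The threshold $m_0(k)$ depends only on $k$. We fix $c=1/1400$ and $D=\lceil40\log m\rceil$.

**Definition 1 (SparseStack).** Split the $m$ rows into $k$ blocks of $b=m/k$ rows. A *slot* is a pair $e=(i,a)$ of a column and a block. Each slot independently picks a uniform row $h_e$ in its block and a uniform sign $\sigma_e$. Set $S_{h_e,i}=\sigma_e/\sqrt k$, and set all other entries to zero.

For $e=(i,a)$ put $u_e=u_i/\sqrt k$. Then
$$SU=\sum_e\sigma_e\,\mathbf e_{h_e}u_e^\top,\qquad\sum_{e\in\text{block }a}u_eu_e^\top=I/k .$$

**Computational cost.** Forming $SA$ takes $O(k(n+\mathrm{nnz}(A)))$ operations, and solving the sketched system takes $O(md^2)$. No leverage scores are computed.

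## 3 Equivalence between Sparse Sketching and Random Reweighting

The rate matrix depends on the first two inverse moments of $M$. We obtain them from a model in which data points are not mixed at all. Instead, each slot receives a random weight, which accounts for interference from the other slots in its row.

**Definition 2 (Reweighted model).** Fix $z>0$ and a probability law $\mathcal W$ on $[0,1]$. Draw i.i.d. weights $w_e\sim\mathcal W$, and put
$$G=\Big(zI+\sum_ew_eu_eu_e^\top\Big)^{-1},\qquad\alpha_e=u_e^\top G_{-e}u_e,$$
where $G_{-e}$ is $G$ with $w_e$ set to zero. Let $\beta$ be the sum of a $\mathrm{Poisson}(n/b)$ number of independent copies of $\alpha_e$, each with a uniformly random slot $e$. Let $\Phi(\mathcal W)$ be the law of $1/(1+\beta)$.

**Theorem 5.** *Assume (2). For every $U$ and $z>0$, the map $\Phi$ has a unique fixed point. Let $F(z)=\mathbb E\,G$ at this fixed point. There is a positive semidefinite matrix-valued measure $\nu$ on $(0,\infty)$, of total mass $I$, such that*
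$$F(z)=\int\frac{d\nu(\lambda)}{\lambda+z},\qquad\Big\|\int\lambda^p\,d\nu\Big\|\le C_p\quad\text{for all }p\in\mathbb Z .$$
*Fix $k$ and a continuous function $\phi$ on $(0,\infty)$ with $\phi(\lambda)=O(\lambda^p+\lambda^{-p})$ for some $p$. Then*
$$\sup_{n,\ d\le m/2,\ U}\Big\|\mathbb E_{\mathcal E}\,\phi(M)-\int\phi\,d\nu\Big\|\to0\qquad\text{as }m\to\infty .$$

In particular, uniformly over all inputs,
$$\Gamma(A)=I-2\mu F(0)-\mu^2F'(0)+o(1).\tag{3}$$
The proof also shows that the mean weight $\bar w=\mathbb E\,w_e$ satisfies
$$\bar w=1-\rho+\frac zm\operatorname{tr}F(z).\tag{4}$$
If the weights were constant, then $F(z)=I/(z+\bar w)$, and (4) would be the Marchenko–Pastur equation. The price of sparsity therefore comes from fluctuations of the weights.

Passing from resolvents to inverse moments requires control of small eigenvalues. Such eigenvalues do occur, but they carry little mass in any fixed direction.

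**Lemma 6.** *Assume (2) and $m\ge m_0(k)$. For every unit vector $x$ and all integers $1\le r\le D$ and $1\le p\le D/2$,*
$$\mathbb E\,x^\top1_{[0,c/r]}(M)\,x\le Cr^4e^{-r/20}+D^Cm^{-2},\qquad\mathbb E\,x^\top M^px\le(Cp)^p.$$
*The event $\mathcal E=\{\lambda_{\min}(M)>c/D\}$ has probability at least $1-\delta_m$.*

## 4 Convergence Analysis for the Sparse Newton Sketch

We now translate bounds on $\Gamma$ into bounds for the iteration (1).

**Corollary 7.** *Assume (2) and $m\ge m_0(k)$, and let $R=\sup_A\|\Gamma(A)\|$ for SparseStack. Let $f$ be twice continuously differentiable, with $H=\nabla^2f(x^*)\succ0$. For every $T$ and $\epsilon>0$, there is a neighborhood of $x^*$ such that every $x_0$ in it satisfies*
$$\mathbb E\big[1_{\mathcal E'}\|x_T-x^*\|_H^2\big]\le(R+\epsilon)^T\|x_0-x^*\|_H^2$$
*for an event $\mathcal E'$ of probability at least $1-T\delta_m$. For least squares this holds for every $x_0$, with $\epsilon=0$.*

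*Proof.* Let $\Delta_t=x_t-x^*$ and $H_t=\nabla^2f(x_t)$. Let $\mathcal E'$ be the intersection of the events of Lemma 6 over the $T$ steps. We have
$$H_t^{1/2}\Delta_{t+1}=(I-\mu M_t^{-1})H_t^{1/2}\Delta_t+\mu M_t^{-1}H_t^{-1/2}\big(H_t\Delta_t-\nabla f(x_t)\big).$$
While those events hold, $\|M_t^{-1}\|\le D/c$. The last term is then $o(\|\Delta_t\|)$, and the error grows by at most a bounded factor per step. So the iterates stay in any prescribed ball around $x^*$ if $x_0$ is close enough. Take conditional expectations step by step, using continuity of the Hessian. For least squares, $H_t=H$ and the last term is zero. ∎

The lower bound also persists over many least squares steps with i.i.d. sketches, each conditioned on $\mathcal E$. The map $\Psi(B)=\mathbb E_{\mathcal E}[(I-\mu M^{-1})B(I-\mu M^{-1})]$ is self-adjoint for the trace inner product. For even $T$, Jensen's inequality gives $\frac1d\operatorname{tr}\Psi^T(I)\ge(\frac1d\operatorname{tr}\Gamma)^T$. Hence some starting point converges no faster than the rate in Theorem 1(b).

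## 5 Conclusions

For fixed $k\ge3$, in the limit of Theorem 1, oblivious sparsification costs exactly the factor $c_k$, and SparseStack is optimal. Whether it remains optimal at a fixed ratio $d/m$ is open.

Our upper bounds need a fixed number of non-zeros per column. They do not hold for LESS-uniform at the same density, because it leaves a constant fraction of its columns empty. We have not treated regularized objectives or estimated $m_0(k)$.

## References

- [ACD+21] B. Au, G. Cébron, A. Dahlqvist, F. Gabriel, C. Male. Freeness over the diagonal for large random matrices. *Ann. Probab.*, 2021.
- [BBG+26] L. Beretta, S. Bombari, M. Glasgow, R. A. Meyer, K. Shin, D. P. Woodruff. Optimal injectivity of the SparseStack. arXiv:2611.12867.
- [BGI+08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.
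- [BL10] C. Bordenave, M. Lelarge. Resolvent of large random graphs. *Random Structures Algorithms*, 2010.
- [CEMT25] C. Camaño, E. N. Epperly, R. A. Meyer, J. A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189.
- [CT73] J. M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.
- [DLDM21] M. Dereziński, Z. Liao, E. Dobriban, M. W. Mahoney. Sparse sketches with small inversion bias. *COLT*, 2021.
- [DLPM21] M. Dereziński, J. Lacotte, M. Pilanci, M. W. Mahoney. Newton-LESS: sparsification without trade-offs for the sketched Newton update. arXiv:2107.07480.
- [Hei26] D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.
- [HRT26] H. Huang, M. Rudelson, K. Tikhomirov. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384.
- [KN14] D. M. Kane, J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM*, 2014.
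- [LP19] J. Lacotte, M. Pilanci. Faster least squares optimization. Preprint, 2019.
- [MS12] J. A. Mingo, R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.
- [NLLM25] C. Niu, Z. Liao, Z. Ling, M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.
- [NN14] J. Nelson, H. L. Nguyen. Lower bounds for oblivious subspace embeddings. *ICALP*, 2014.
- [PW17] M. Pilanci, M. J. Wainwright. Newton Sketch: a near linear-time optimization algorithm with linear-quadratic convergence. *SIAM J. Optim.*, 2017.
- [Wel74] L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory*, 1974.

## A Small Eigenvalues of the Sketched Hessian (Proof of Lemma 6)

We view multiplication by $M$ as a deterministic operator on random vectors. It is bounded below on vectors that involve few slots and at most one cycle. A weighted estimate then shows that its low spectrum barely overlaps the constant vectors. Throughout, $m$ is large enough that $k\le D$.

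### A.1 An operator representation

For a slot $e$, let $L_e^2$ be the space of functions of $(h_e,\sigma_e)$. It contains the constant $\mathbf 1$ and, for each row $j$ of the block, the function $s_j=\sigma_e1[h_e=j]$. These functions are orthogonal, and $\|s_j\|^2=1/b$. Let $[s_j]$ denote multiplication by $s_j$, and let $\pi=\mathbf 1\mathbf 1^\top$.

Adjoin a unit vector $\varnothing$, on which $[s_j]$ and $\pi$ vanish, and put $\mathcal K_e=\mathbb R\varnothing\oplus L_e^2$. The map $\xi\mapsto(\mathbb E\xi)\varnothing+(\xi-\mathbb E\xi)$ is an isometry from $L_e^2$ onto $\ker\pi\subset\mathcal K_e$. It turns multiplication by $s_j$ into
$$s_j\varnothing^\top+\varnothing s_j^\top+[s_j](I-\pi)-\mathbf 1s_j^\top,$$
a symmetric operator that annihilates $\mathbf 1$.

Let $\mathcal K=\bigotimes_e\mathcal K_e$, and let $\mathbf e_j,\mathbf o_e$ be the standard basis of $\mathbb R^m\oplus\mathbb R^{nk}$. Define four operators from $\mathcal K\otimes\mathbb R^d$ to $\mathcal K\otimes(\mathbb R^m\oplus\mathbb R^{nk})$:
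$$\begin{aligned}
\mathsf X_+&=\sum_{e,j}(s_j\varnothing^\top)_e\otimes\mathbf e_ju_e^\top,&\mathsf X_0&=\sum_{e,j}([s_j](I-\pi))_e\otimes\mathbf e_ju_e^\top+\sum_e\pi_e\otimes\mathbf o_eu_e^\top,\\
\mathsf X_-&=\sum_{e,j}(\varnothing s_j^\top)_e\otimes\mathbf e_ju_e^\top,&\mathsf X'&=-\sum_{e,j}(\mathbf 1s_j^\top)_e\otimes\mathbf e_ju_e^\top.
\end{aligned}$$
Let $\mathsf X$ be their sum and $\mathsf M=\mathsf X^*\mathsf X$. The common kernel of the $\pi_e$ is the space of random vectors in $\mathbb R^d$. It is invariant under $\mathsf M$, which acts on it as multiplication by $M$. We identify $x\in\mathbb R^d$ with $\varnothing^{\otimes nk}\otimes x$.

The space $\mathcal K$ has an orthonormal basis of *configurations*. In a configuration, each slot is either vacant (in state $\varnothing$) or occupied with a definite row and sign. Let $O$ be the occupied set and $N=|O|$. Each occupied slot joins its column to its row in a bipartite graph. Let $Z$ be the cycle rank of this graph, that is, edges minus vertices plus components.

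The operators $\mathsf X_\pm$ change $N$ by $\pm1$, while $\mathsf X_0$ and $\mathsf X'$ preserve $O$. Define operators that act on each configuration by the matrices
$$\mathsf V=\sum_{e\notin O}u_eu_e^\top,\qquad\mathsf H=\mathsf V+X_O^\top X_O,\qquad\text{where }X_O=\sum_{e\in O}\sigma_e\mathbf e_{h_e}u_e^\top .$$
Write $\mathsf Y\simeq\mathsf Y'$ if $\mathsf Y-\mathsf Y'$ has norm at most $D^Cm^{-1/2}$ on vectors supported on $N\le D+2$.

**Lemma 8.**

*(i) $\mathsf X_+^*\mathsf X_+\simeq\mathsf V$, $\ \mathsf X_0^*\mathsf X_0\simeq\mathsf H-\mathsf V$, $\ \mathsf X_0^*\mathsf X_+\simeq0$ and $\mathsf X'\simeq0$.*

*(ii) Every unit vector $\psi$ supported on $N\le D+2$ satisfies*
$$\|\mathsf X_-\psi\|^2\le\rho+(D+2)/b,\qquad\|\mathsf X_-\psi\|^2\le\tfrac34\langle\psi,\mathsf V\psi\rangle+D^Cm^{-1/2}.$$

*(iii) Each of the four operators changes $Z$ by at most one. Its parts that raise or lower $Z$ are $\simeq0$.*

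*Proof.* Put $a_{ej}=\sqrt b\,(\varnothing s_j^\top)_e$, with $a_{ej}=0$ when $j$ is outside the block of $e$. Then $\sum_{e,j}a_{ej}^*a_{ej}\preceq N$.

(i) Expand each product over pairs of slots $(e,f)$. In $\mathsf X_+^*\mathsf X_+$, the terms with $e=f$ give $\mathsf V$. The other terms have quadratic form
$$\frac1b\sum_j\sum_{e\ne f}\langle a_{fj}u_e^\top\psi,\ a_{ej}u_f^\top\psi\rangle.$$
Its absolute value is at most $\frac1b\sum_{j,e,f}\|a_{ej}u_f^\top\psi\|^2\le\langle\psi,N\psi\rangle/b$.

In $\mathsf X_0^*\mathsf X_0$, the terms with $e=f$ give $\sum_{e\in O}u_eu_e^\top$. The others are $(I-\pi_e)\chi_{ef}(I-\pi_f)\otimes u_eu_f^\top$ for $e,f\in O$, where $\chi_{ef}=\sigma_e\sigma_f1[h_e=h_f]$. We have $\|\chi_{ef}\pi_f\|\le b^{-1/2}$. Dropping the projections therefore costs at most $2N^2b^{-1/2}$, and leaves $X_O^\top X_O$ in total.

In $\mathsf X_0^*\mathsf X_+$, the terms with $e=f$ vanish, because $\sum_js_j^2=\mathbf 1$. For $e\ne f$, the factor acting on $\mathcal K$ has norm at most $b^{-1/2}$. It requires $e\in O$ in its input and has $e,f\in O$ in its output. So the bilinear form at $(\psi',\psi)$ is at most
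$$b^{-1/2}\sum_{e,f}\|1_{e,f\in O}\psi'\|\,\|1_{e\in O}u_f^\top\psi\|\le b^{-1/2}\|N\psi'\|\,\|N^{1/2}\psi\|.$$
Finally, for fixed $O$, the operator $\mathsf X'$ is a sum of $N$ terms of norm at most $b^{-1/2}$.

(ii) Let $\mathsf X_-^B$ be the part of $\mathsf X_-$ that comes from a set $B$ of blocks. Let $\mathsf K$ be a matrix-valued function of the configuration outside $B$, with $0\preceq\mathsf K\preceq I$ and $\operatorname{tr}\mathsf K\le\tau$. We claim that
$$\mathsf X_-^B\,\mathsf K\,(\mathsf X_-^B)^*\preceq\tau/m+N/b.\tag{5}$$
Evaluate the form at a vector with row components $\varphi_j$. The terms with $e=f$ contribute at most $\frac\tau m\|\varphi\|^2$. The others equal
$$\frac1b\sum_{j,j'}\sum_{e\ne f}\big\langle a_{fj'}\varphi_j,\ (u_e^\top\mathsf Ku_f)\,a_{ej}\varphi_{j'}\big\rangle .$$
The matrix $(u_e^\top\mathsf Ku_f)$ with its diagonal removed has norm at most one. Cauchy–Schwarz then bounds this sum by $\langle\varphi,N\varphi\rangle/b$, which proves (5). Taking all blocks and $\mathsf K=I$ gives the first inequality.

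For the second, let $\mathsf V_a$ be the part of $\mathsf V$ from block $a$, and put $\psi_a=k\mathsf V_a\psi$. Since $0\preceq k\mathsf V_a\preceq I$, we have $\sum_a\|\psi_a\|^2\le k\langle\psi,\mathsf V\psi\rangle$. For $a'\ne a$, apply (5) with $B=\{a'\}$ and $\mathsf K=(I-k\mathsf V_a)^2$, whose trace is at most $D+2$ on the relevant configurations. This gives $\mathsf X_-^{a'}\simeq\mathsf X_-^{a'}k\mathsf V_a$. Hence, up to errors of size $D^Cm^{-1/2}$,
$$(k-1)\|\mathsf X_-\psi\|^2=\sum_a\sum_{a'\ne a}\|\mathsf X_-^{a'}\psi_a\|^2\le\rho\sum_a\|\psi_a\|^2\le k\rho\,\langle\psi,\mathsf V\psi\rangle.$$
By (2), $k\rho/(k-1)\le3/4$.

(iii) Fix a slot $e$ and the states of all other slots. Occupying $e$ raises $Z$ by one exactly when its row is already connected to its column, and otherwise leaves $Z$ unchanged. Let $P$ project $\mathcal K_e$ onto the states with such a row. There are at most $N$ such rows, so
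$$P\varnothing=0,\qquad\|P\mathbf 1\|^2\le N/b,\qquad\sum_j\|Ps_j\|^2\le N/b .$$
Also $P$ commutes with $[s_j]$, and $[s_j]\pi=s_j\mathbf 1^\top$. Thus, in each of the four operators, the part of the $e$-th term that raises or lowers $Z$ has norm at most $C\sqrt{D/b}$.

This part vanishes unless the column of $e$ contains another occupied slot. That condition is unaffected by changing $e$, and at most $kN$ slots meet it in any configuration. Cauchy–Schwarz bounds the sum over $e$ by $CkD\sqrt{D/b}$. ∎

Since $\|X_O\|^2\le N$, Lemma 8 shows that $\mathsf X$ and its four parts have norm at most $C\sqrt r$ on $N\le r$, for $1\le r\le D+2$. Applying $\mathsf X$ and $\mathsf X^*$ a total of $2p$ times to $x$ gives the moment bound in Lemma 6.

### A.2 A lower bound on simple configurations

**Lemma 9.** *If $r\ge1$, $N\le r$ and $Z\le1$, then $\mathsf H\succeq I/(9r)$.*

*Proof.* Give each vacant slot a new row of its own, and let $B$ be the resulting signed incidence matrix. For $y=Ux$ we have $x^\top\mathsf Hx=\|By\|^2/k$. A column with no occupied slot contributes exactly $y_i^2$. So it suffices to bound $\|By\|^2$ for $y$ supported on the other columns, which touch at most $kr$ rows.

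A set $J$ of columns spans $k|J|$ edges. Since the cycle rank is at most one, its set $\partial J$ of adjacent rows has size at least $(k-1)|J|$. In each row, $|(By)_j|\ge2\max|y_i|-\sum|y_i|$, with $i$ ranging over the adjacent columns. Writing $J_s=\{i:|y_i|>s\}$, we get
$$\|By\|_1\ge\int_0^\infty\big(2|\partial J_s|-k|J_s|\big)\,ds\ge(k-2)\|y\|_1 .$$
Therefore $\|By\|^2/k\ge(k-2)^2\|y\|^2/(k^2r)\ge\|y\|^2/(9r)$. ∎

### A.3 The weighted estimate

**Lemma 10.** *Let $1\le r\le D$, and let $\psi$ be supported on $N\le r$, $Z=0$. Then*
$$\|1_{[0,c/r]}(\mathsf M)\psi\|\le\big(Cr^2e^{-r/40}+D^C/m\big)\,\|e^{N/40}\psi\|.$$

*Proof.* Put $\theta=1/40$ and $\mathsf W=e^{\theta N}\Lambda^Z$, where $\Lambda=\sqrt m\,D^{-C_1}\ge1$ and $C_1$ is a large absolute constant. By Lemma 8, on $N\le D+2$,
$$\mathsf W^{\pm1}\mathsf X\mathsf W^{\mp1}=e^{\pm\theta}\mathsf X_++\mathsf X_0+e^{\mp\theta}\mathsf X_-+O(D^{-3}).\tag{6}$$
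Let $\mathsf P$ project onto $N\le r$, $Z\le1$, and let $\varphi$ be a unit vector in its range. By (6),
$$\langle\varphi,\mathsf W\mathsf M\mathsf W^{-1}\varphi\rangle=\|(\cosh\theta\,(\mathsf X_++\mathsf X_-)+\mathsf X_0)\varphi\|^2-\sinh^2\theta\,\|(\mathsf X_+-\mathsf X_-)\varphi\|^2+O(D^{-2}).$$

Let $h=\|(\cosh\theta\,\mathsf X_++\mathsf X_0)\varphi\|$. Up to errors of size $D^Cm^{-1/4}$, Lemma 8 gives
$$h^2\ge\langle\varphi,\mathsf H\varphi\rangle,\qquad\cosh\theta\,\|\mathsf X_+\varphi\|\le h,\qquad\|\mathsf X_-\varphi\|\le\tfrac{\sqrt3}2\|\mathsf X_+\varphi\|.$$
Since $(1-\sqrt3/2)^2-4\sinh^2\theta>1/70$, Lemma 9 yields
$$\langle\varphi,\mathsf W\mathsf M\mathsf W^{-1}\varphi\rangle\ge\frac1{630r}-O(D^{-2})\ge\frac{2c}r .$$
So the compression $\mathsf M_r$ of $\mathsf M$ to the range of $\mathsf P$ is invertible, and $\|\mathsf W\mathsf M_r^{-1}\mathsf W^{-1}\|\le r/(2c)$.

Let $\Pi=1_{[0,c/r]}(\mathsf M)$. Iterating the identity $\psi=\mathsf M\mathsf M_r^{-1}\psi-(I-\mathsf P)\mathsf M\mathsf M_r^{-1}\psi$ gives
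$$\Pi\psi=-\sum_{\ell\ge0}\mathsf M^\ell\,\Pi\,(I-\mathsf P)\,\mathsf M\,\mathsf M_r^{-\ell-1}\psi .$$
The remainder after $\ell$ terms is at most $2^{-\ell}\|\mathsf W\psi\|$, because $\|\mathsf M^\ell\Pi\|\le(c/r)^\ell$. We also have $\|(I-\mathsf P)\mathsf W^{-1}\|\le e^{-\theta r}+\Lambda^{-2}$, and (6) gives $\|\mathsf W\mathsf M\mathsf W^{-1}\mathsf P\|\le Cr$. Summing the geometric series bounds $\|\Pi\psi\|$ by $Cr^2(e^{-\theta r}+\Lambda^{-2})\|\mathsf W\psi\|$. ∎

Taking $\psi=x$ proves the first inequality of Lemma 6. For the probability bound, put $K_{ef}=u_eu_f^\top+u_fu_e^\top$ and
$$g_x=(M-I)x=\sum_{\{e,f\}}\chi_{ef}K_{ef}x,$$
where the sum runs over pairs of distinct slots in the same block. This vector is supported on $N=2$, $Z=0$. Its terms are orthogonal, so for unit $x$,
$$\|g_x\|^2=\frac1b\sum_{\{e,f\}}x^\top K_{ef}^2x=\frac{d+1-2x^\top Lx}m\le\frac{d+1}m.\tag{7}$$
Summing over an orthonormal basis and applying Lemma 10,
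$$\Pr(\mathcal E^c)\le4\sum_x\|1_{[0,c/D]}(\mathsf M)g_x\|^2\le D^Cd^2/m^3 .$$
This completes the proof of Lemma 6. ∎

## B Characterization of the Limit Law (Proof of Theorem 5)

Let $M_q$ be the sketched Gram matrix of the direct sum of $q$ copies of $U$, using SparseStack with $qm$ rows. Let $\nu_q$ be the first $d\times d$ diagonal block of its expected spectral measure. We identify the limit of $\nu_q$, and then show that $\nu_1$ is close to it.

### B.1 The limit of many copies

The map $\Phi$ is weakly continuous and monotone in stochastic order. So its iterates from the point masses at $0$ and $1$ converge to its smallest and largest fixed points.

At any fixed point, the Mecke formula for Poisson sums and the Sherman–Morrison formula give
$$1-\bar w=\mathbb E\frac\beta{1+\beta}=\frac1m\sum_e\mathbb E\frac{w_e\alpha_e}{1+w_e\alpha_e}=\frac1m\sum_e\mathbb E\,w_eu_e^\top Gu_e=\frac{d-z\operatorname{tr}\mathbb EG}m .$$
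This is (4). Its left side increases with the weights, and its right side decreases. Hence the two extreme fixed points have the same mean. Being stochastically ordered, they coincide.

Now fix $U$, $m$ and $\ell$, and let $q\to\infty$. Explore $\ell$ generations from the first copy, passing from a copy to the rows holding its slots, and from a row to the other copies with a slot there. Include the rows of the last generation as boundary rows. The explored graph converges in total variation to a tree in which each non-boundary row has a $\mathrm{Poisson}(n/b)$ number of child copies.

Minimize the quadratic form of $M_q+zI$ over the variables of unexplored copies. Deleting the boundary rows gives a lower bound, and setting the unexplored variables to zero gives an upper bound. These correspond to giving the boundary slots weight $0$ or weight $1$.

Next eliminate the variables from the leaves upward. For a row with parent slot $e$ and child slots $f$,
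$$\min_{(y_f)}\Big[\Big(u_e^\top y+\sum_f\pm u_f^\top y_f\Big)^2+\sum_fy_f^\top G_{-f}^{-1}y_f\Big]=\frac{(u_e^\top y)^2}{1+\sum_f\alpha_f}.$$
Thus each generation applies $\Phi$ to the law of the weights. The first block of $(M_q+zI)^{-1}$, which is bounded by $1/z$, is therefore sandwiched between two versions of $G$. Their weight laws are the $\ell$-th iterates from $0$ and from $1$. Letting $\ell\to\infty$ gives $\int(\lambda+z)^{-1}d\nu_q\to F(z)$.

The measures $\nu_q$ have first moment $I$, so they are tight and converge weakly to a measure $\nu$ with transform $F$. Lemma 6 applied to $M_q$ shows that positive moments converge too, and that for all integers $p,r\ge1$,
$$\int\lambda^pd\nu\preceq(Cp)^pI,\qquad\nu([0,c/r))\preceq Cr^4e^{-r/20}I .$$
This proves the stated moment bounds.

### B.2 Comparison with one copy

We use the following bound on constrained traces.

**Lemma 11.** *Restrict the sum $\sum K_1(i_1,i_2)K_2(i_2,i_3)\cdots K_p(i_p,i_1)$ by any equalities among the indices, and by confining each index to any subset. Its absolute value is at most the trace norm of $K_1$ times $\prod_{s\ge2}\|K_s\|$.*

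*Proof.* Write each equality as $1[i=i']=\mathbb E\,\varepsilon_i\varepsilon_{i'}$ with a fresh family of random signs. The sum becomes $\mathbb E\operatorname{tr}(E_1K_1\cdots E_pK_p)$ for diagonal contractions $E_s$. ∎

For a unit vector $x$, expand
$$x^\top M^px=\sum(x^\top u_{e_1})\chi_{e_1f_1}(u_{f_1}^\top u_{e_2})\cdots\chi_{e_pf_p}(u_{f_p}^\top x).$$
Group the terms by the blocks of the $2p$ indices and by their partition into classes of equal indices. The expectation of $\prod\chi_{e_sf_s}$ vanishes unless every class is even and each pair $e_s,f_s$ lies in one block. It then equals $b^{-r}$, where $r$ is the rank (vertices minus components) of the graph on the classes with edges $\{e_s,f_s\}$.

Möbius inversion removes the requirement that different classes take different values, at the cost of passing to coarser partitions. For each coarser partition, form the graph with edges $\{f_s,e_{s+1}\}$ and $\{f_p,e_1\}$. The last edge carries the kernel $(u_f^\top x)(x^\top u_e)$, of trace norm one. The others carry the rank-$d$ projection $(u_f^\top u_e)$.

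The sum factors over the components of this graph. Suppose there are $1+r'$ of them. Adding the edges $\{e_s,f_s\}$ makes the graph connected, so $r'\le r$. All degrees are even, so each component has an Euler tour. By Lemma 11, the component containing the last edge contributes at most $1$ in absolute value, and each other component at most $d$. The whole term is thus at most $d^{r'}b^{-r}$.

Replacing $M$ by $M_q$ multiplies this term by exactly $q^{r'-r}$. Terms with $r'=r$ are unchanged, and the others are $O_{p,k}(1/m)$. Hence
$$\Big\|\int\lambda^pd\nu_1-\int\lambda^pd\nu\Big\|=O_{p,k}(1/m).$$

Finally, take any sequence of inputs and unit vectors with $m\to\infty$. Along a subsequence, $x^\top\nu_1x$ and $x^\top\nu x$ converge weakly. The two limits have equal moments, bounded by $(Cp)^p$, so they coincide.

Lemma 6 makes $\phi(\lambda)1[\lambda>c/D]$ uniformly integrable under the first measures. The bounds of B.1 do the same for $\phi$ under the second. Replacing this truncation by conditioning on $\mathcal E$ changes the expectation by $o(1)$, by Cauchy–Schwarz, since $\delta_m\to0$. This proves Theorem 5. ∎

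## C Convergence Rates of SparseStack

### C.1 Proof of Theorem 1(a)

Fix a unit vector $x$, and put $\mathsf Q=1_{(c/D,\infty)}(\mathsf M)\,\mathsf M^{-1}$. Then
$$\mathbb E\big[1_{\mathcal E}\|(I-M^{-1})x\|^2\big]\le\|\mathsf Qg_x\|^2 .$$
We have $\|\mathsf Q\|\le D/c$. On vectors supported on $N\le4$, $Z=0$, the norm of $\mathsf Q$ is at most $C$. To see this, split the spectrum at the points $c/r$ for $4\le r\le D$, and sum the bounds of Lemma 10.

We approximate $\mathsf Qg_x$ by $\psi=\mathsf H^{-1}g_x$. On a configuration where $e$ and $f$ share a row, $\mathsf H=I+\sigma_e\sigma_fK_{ef}$. If their columns are $i\ne i'$, then $K_{ef}=\frac1kU^\top(\mathbf e_i\mathbf e_{i'}^\top+\mathbf e_{i'}\mathbf e_i^\top)U$ has norm at most $1/k$. Averaging over the sign gives
$$\|\psi\|^2=\frac1b\sum_{\{e,f\}}x^\top K_{ef}^2(I+K_{ef}^2)(I-K_{ef}^2)^{-2}x\le c_k\|g_x\|^2 .$$

By Lemma 8(i) and the first bound in Lemma 8(ii),
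$$\|\mathsf M\psi-g_x\|\le(C\sqrt\rho+D^Cm^{-1/2})\|g_x\|.$$
This residual is supported on $N\le4$. By Lemma 8(iii), its part with $Z\ne0$ has norm at most $D^Cm^{-1/2}\|g_x\|$. Apply $\mathsf Q$ to the two parts separately. Lemma 10 also gives $\|\mathsf Q\mathsf M\psi-\psi\|\le D^C\|\psi\|/m$. Together,
$$\|\mathsf Qg_x-\psi\|\le(C\sqrt\rho+D^Cm^{-1/2})\|g_x\|.$$
The theorem now follows from (7), the bound $\Pr(\mathcal E)\ge1-\delta_m$, and $\|(I-\mu M^{-1})x\|\le\|(I-M^{-1})x\|+2\rho$. ∎

### C.2 Proof of Theorem 3

We expand the fixed point for $0<z\le1$. All implied constants are independent of $k$, $z$, $m$ and $U$.

**Size of the fluctuations.** For an isometry $V$ and $W\succ0$, we have $(V^\top WV)^{-1}\preceq V^\top W^{-1}V$. Apply this to the blocks that do not contain $e=(i,a)$. It bounds $\alpha_e$ by $l_i/(k-1)$ times a fixed convex combination of the variables $1/w_f$. Thus the $p$-th cumulant of $\beta$ satisfies
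$$\frac1m\sum_e\mathbb E\alpha_e^p\le\tfrac34(k-1)^{1-p}\,\mathbb E(1+\beta)^p.$$
All moments are finite, since $\alpha_e\le1/z$. Induction on $p$ gives $\mathbb E\beta^p\le C_p$, so this cumulant is $O_p(k^{1-p})$.

It follows that $\beta-\mathbb E\beta$ and $w_e-\bar w$ are $O_p(k^{-1/2})$ in $L^p$. The averages $\Omega_i=\frac1k\sum_aw_{(i,a)}$ therefore satisfy $\|\Omega_i-\bar w\|_{L^p}=O_p(1/k)$ and $\|1/\Omega_i\|_{L^p}=O_p(1)$.

**Expansion of $F$.** Put $\Omega=\operatorname{diag}(\Omega_i)$, $\Delta=U^\top(\Omega-\bar w)U$ and $g=1/(z+\bar w)$. By (4), $g\le2$. For any scalar functions $\phi_s$,
$$\Big\|\mathbb E\prod_{s=1}^pU^\top\phi_s(\Omega)U\Big\|\le C_p\prod_s\|\phi_s(\Omega_1)\|_{L^p}.\tag{8}$$
To prove (8), expand a bilinear form and group the indices by their equality pattern. Then apply Hölder's inequality, Möbius inversion and Lemma 11.

Now use the identity
$$G=gI-g^2\Delta+g^3\Delta^2-g^4\Delta^3+g^4\Delta^2G\Delta^2,$$
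together with $0\preceq G\preceq U^\top\Omega^{-1}U$. By (8),
$$F(z)=gI+g^3\,\frac{\operatorname{Var}(w_e)}k\,L+O(k^{-3}).$$

**The variance of the weights.** Taylor expansion of $1/(1+\beta)$ gives $\operatorname{Var}(w_e)=\bar w^4\operatorname{Var}(\beta)+O(k^{-3/2})$.

For $u_e\ne0$, consider $\alpha_e/\|u_e\|^2-g$. It is bounded in $L^3$ by the first step. It is $O(1/k)$ in $L^1$, by (8) and the relations
$$0\le\alpha_e-u_e^\top Gu_e\le\alpha_e^2,\qquad G-gI=-g^2\Delta+g^2\Delta G\Delta .$$
Cauchy–Schwarz then gives $\mathbb E\alpha_e^2=\|u_e\|^4(g^2+O(k^{-1/2}))$. Since $\frac1m\sum_e\|u_e\|^4=\rho\kappa/k$, we obtain
$$F(z)=gI+\eta\,g^5\bar w^4L+O(k^{-5/2}),\qquad\eta=\rho\kappa/k^2.\tag{9}$$

**Differentiation at zero.** By Theorem 5 and (4), the first ten derivatives of $F$, $\bar w$ and $g$ are bounded on $[0,1]$ by absolute constants. The Landau–Kolmogorov inequality states that
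$$\|\xi'\|_\infty\le C\|\xi\|_\infty+C\|\xi\|_\infty^{9/10}\|\xi^{(10)}\|_\infty^{1/10}.$$
So the derivative of the remainder in (9) is $O(k^{-9/4})$. By (4), $\bar w(0)=1-\rho$ and $\bar w'(0)=\operatorname{tr}F(0)/m$. Up to $O(k^{-9/4})$, this gives
$$F(0)=\frac{I+\eta L}{1-\rho},\qquad-F'(0)=\frac{(1+\rho\eta\kappa)I+(5-4\rho)\eta L}{(1-\rho)^3}.$$
Substitute into (3), taking $m_0(k)$ large enough to absorb the $o(1)$ term. The result is $\rho I+(1-\rho)\eta((3-4\rho)L+\rho\kappa I)$, as claimed. Its norm is largest when $L=I$ and $\kappa=1$. ∎

## D A Lower Bound for All Sparse Oblivious Sketches (Proof of Theorem 1(b))

Rescale $S$ so that $\mu=1$. Suppose that, along a subsequence, every coordinate subspace has an event of probability at least $1-\delta$ with $\frac1d\operatorname{tr}\Gamma\le R\rho$, for a constant $R$. We show that $R\ge c_k$.

Draw $d$ i.i.d. uniform indices, and let $s_1,\dots,s_d$ be the corresponding columns of $S$. Their Gram matrix is $M$. Let $\mathcal E$ be the event that the indices are distinct and that the event chosen for their subspace holds. Put $Y_i=\|(I-M^{-1})\mathbf e_i\|^2$. By exchangeability,
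$$\Pr(\mathcal E^c)\le\delta+d^2/n=o(\rho),\qquad\mathbb E[1_{\mathcal E}Y_i]\le R\rho .$$

### D.1 Reduction to pairs of columns

Put $\eta=\rho^{1/4}$. For $i\ge2$, let $V_i$ be the span of the columns other than $s_1$ and $s_i$. Call a vector $s$ *$i$-regular* if those columns are linearly independent and
$$s=\sum_{j\ne1,i}\xi_js_j+s^\perp,\qquad s^\perp\perp V_i,\qquad\|\xi\|\le\eta,\qquad\big|\|s^\perp\|^2-1\big|\le\eta .$$
Set $v_i(s)=s^\perp/\|s^\perp\|$ in that case, and $v_i(s)=0$ otherwise. Let $\gamma_i=\langle v_i(s_1),v_i(s_i)\rangle$.

With probability $1-o(1)$, both $s_1$ and $s_2$ are $2$-regular. Indeed, Markov's inequality shows that, with that probability, $\mathcal E$ holds and $Y_1+Y_2\le\rho^{3/4}$. Write $Q=M^{-1}$ and $B=\{1,2\}$. By block inversion, the Gram matrix of $s_1^\perp,s_2^\perp$ is $Q_{BB}^{-1}=I+O(\rho^{3/8})$. Their coefficient vectors are the columns of $-Q_{B^cB}Q_{BB}^{-1}=O(\rho^{3/8})$.

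Fix an integer $P$, and define
$$\phi(y)=\sum_{p=1}^P(2p-1)y^p\le\frac{y(1+y)}{(1-y)^2}\quad(0\le y<1),\qquad\Sigma=\sum_{i\ge2}\phi(\gamma_i^2).$$
We claim that $\Sigma\le\phi(1)+o(1)$ always, and that $\Sigma\le(1+o(1))Y_1$ on $\mathcal E$.

We may assume that some $\gamma_i$ is non-zero. Let $\gamma=\gamma_{i_*}$ be the largest in absolute value. Then $s_2,\dots,s_d$ are linearly independent. Let $\zeta$ be the coefficient vector of the projection of $s_1$ onto their span, and let $a$ be the squared distance from $s_1$ to that span.

Whenever $\gamma_i\ne0$, regularity gives $\zeta_i=(1+O(\eta))\gamma_i$. At $i_*$ it also gives $a=(1+O(\eta))(1-\gamma^2)$. The coefficients other than $\zeta_{i_*}$ equal $\xi(s_1)-\zeta_{i_*}\xi(s_{i_*})$, which has norm $O(\eta)$. Consequently,
$$\sum_{i\ne i_*}\gamma_i^2=O(\eta^2),\qquad\Sigma=\phi(\gamma^2)+(1+o(1))\sum_{i\ne i_*}\gamma_i^2 .$$
This proves the first claim.

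On $\mathcal E$, the first column of $M^{-1}$ is $(1,-\zeta)/a$, so
$$Y_1=\frac{(1-a)^2+\|\zeta\|^2}{a^2}\ge(1-o(1))\Big[\frac{\gamma^4+\gamma^2}{(1-\gamma^2)^2}+\sum_{i\ne i_*}\gamma_i^2\Big].$$
Here $1-a=(1+o(1))\gamma^2$ if $\gamma^2\ge\sqrt\eta$, and $\gamma^4=o(\gamma^2)$ otherwise. This proves the second claim. Taking expectations and using $\Pr(\mathcal E^c)=o(\rho)$,
$$(d-1)\sum_{p=1}^P(2p-1)\,\mathbb E\gamma_2^{2p}\le(R+o(1))\rho.\tag{10}$$

### D.2 The projected columns remain nearly sparse

Let $\mathcal F$ be generated by $S$ and the last $d-2$ indices. Given $\mathcal F$, the vectors $v=v_2(s_1)$ and $v_2(s_2)$ are i.i.d. Hence
$$\mathbb E[\gamma_2^{2p}\mid\mathcal F]=\big\|\mathbb E[v^{\otimes2p}\mid\mathcal F]\big\|^2,\tag{11}$$
in the Euclidean norm on tensors.

Let $V$ be any $\mathcal F$-measurable subspace of dimension $O(d)$, with orthogonal projection $P_V$. Cauchy–Schwarz, (11) with $p=1$, and (10) give
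$$\mathbb E\|P_Vv\|^2\le\big(O(d)\,\mathbb E\gamma_2^2\big)^{1/2}=O(\sqrt\rho).\tag{12}$$

Fix an integer $K\ge2$. Starting from $V^0=V_2$ and $J_{-1}=\emptyset$, define
$$J_\ell=\{j:\|P_{V^\ell}\mathbf e_j\|\ge1/K\},\qquad V^{\ell+1}=V^\ell+\operatorname{span}\{\mathbf e_j:j\in J_\ell\}.$$
The sets $J_\ell$ increase, and $|J_\ell|\le K^2\dim V^\ell$. So $\dim V^K=O_K(d)$.

Suppose that $s_1$ is $2$-regular and has at most $K$ non-zeros. Its support misses $J_\ell\setminus J_{\ell-1}$ for some $0\le\ell\le K$. Let $s'$ be $s_1$ with the coordinates in $J_{\ell-1}$ set to zero. Then
$$s_1^\perp-s'\in V^\ell,\qquad\|P_{V^\ell}s'\|\le\|s'\|_1/K\le\|s'\|/\sqrt K .$$
These relations imply $\|s'\|\le2\|s_1^\perp\|$ and $\|s_1^\perp-s'\|\le\|P_{V^K}s_1^\perp\|+2\|s_1^\perp\|/\sqrt K$. So the part of $v$ outside the support of $s_1$ has norm at most $\|P_{V^K}v\|+2/\sqrt K$.

The support of $s_1$ has expected size at most $k$, so its size exceeds $K$ with probability at most $k/K$. Apply (12), and then let $K\to\infty$. This gives
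$$\mathbb E\sum_{j\in\operatorname{supp}s_1}v_j^2\to1 .$$

### D.3 Completing the proof

By Hölder's inequality,
$$\mathbb E\sum_{j\in\operatorname{supp}s_1}v_j^2\le\Big(\mathbb E\sum_jv_j^{2p}\Big)^{1/p}k^{1-1/p},$$
so $\mathbb E\sum_jv_j^{2p}\ge(1-o(1))k^{1-p}$. Keep only the $m$ diagonal entries of the tensor in (11). Cauchy–Schwarz and Jensen's inequality give
$$\mathbb E\gamma_2^{2p}\ge\frac1m\Big(\mathbb E\sum_jv_j^{2p}\Big)^2\ge(1-o(1))\frac{k^{2-2p}}m .$$
Substituting into (10) yields $R\ge\sum_{p=1}^P(2p-1)k^{2-2p}$. Letting $P\to\infty$ proves $R\ge c_k$. ∎
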